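# Shape and Speed Projections for a $C^1$ Forbidden Region: A Short Proof of First-Order Agreement

Claude

*Autonomous unpublished manuscript*

**Abstract.** A growing shape can be kept out of a forbidden region by setting its speed to zero there, or by letting it grow freely and removing the region afterwards. Kraft showed that the two results have Hausdorff distance $o(t)$ for small times $t$ if the region is the compact closure of a $C^1$-domain, the initial shape is bounded and feasible, and the speed is Lipschitz continuous, non-negative and strictly positive on the region. We give a short, self-contained proof, based on a detour made of two line segments. The argument yields an explicit bound. It also shows that strict positivity can be dropped, as Kraft conjectured.

**2020 Mathematics Subject Classification.** 49Q10, 65K10.

**Keywords and phrases:** Shape Optimisation, Geometric Constraints, Shape Projection, Speed Method, Hausdorff Distance

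## Introduction

In shape optimisation, one often has to keep the iterates of a descent method away from a *forbidden region* $B$. Two of the strategies studied by Kraft [3] for this purpose are the following. One can evolve the current shape $\Omega_0$ with a scalar speed field $F$ and then remove $B$, which gives a set $\pi(\Omega_t)$. Alternatively, one can cut off the speed on $B$ before the evolution, which gives a set $\Omega_t^p$. The main result of [3], Theorem 4.4 there, is that

$$d_H(\Omega_t^p,\pi(\Omega_t))=o(t)\qquad\text{as } t\to0^+.$$

It applies when $B$ is the compact closure of a $C^1$-domain, $\Omega_0$ is bounded and disjoint from $B$, and $F\ge0$ is Lipschitz continuous with $\inf_B F>0$. The last condition is conjectured in [3] to be unnecessary.

The only proof we know of is the original one. It covers $\partial B$ with finitely many charts, transports straight lines through them and estimates the derivatives of the resulting paths. These paths are spliced with further segments. Finally, travel times are controlled by logarithmic estimates from [2] and a series expansion.

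We keep the plan of [3], which is to find a short path around $B$ and follow it until time $t$, but replace both of its steps. The path is obtained by moving the midpoint of a segment in normal direction. It avoids $B$ because of the sign of one scalar product, and its length follows from the parallelogram law. For the travel time, it is enough to compare $F$ with its minimum and maximum on a ball. Since we never divide by a lower bound for $F$ on $B$, the conjecture is proved along the way.

The existence of almost straight paths near a $C^1$-boundary is not new. Besides Lemmas 4.2 and 4.3 of [3], see the work of Lewis, López-Acedo and Nicolae [4] on sets defined by $C^1$-inequalities, and of Lewis, Nicolae and Tian [5] on amenable sets. Sharp length bounds for sets of positive reach are given by Boissonnat, Lieutier and Wintraecken [1]. Restoring feasibility by a small push into the admissible set is a classical idea in state-constrained control; see Soner [6]. None of these results is used in our proofs.

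Section 1 fixes the setting. The detour is constructed in Section 2, and the theorem is proved in Section 3. Section 4 contains examples concerning the bound and the assumptions; the proof does not depend on them.

## 1. Background

We first describe the two evolutions, following [2, 3], and then recall the one property of a $C^1$-boundary that we need.

### 1.1. Evolving Shapes and Their Projections

Paths are Lipschitz maps $\xi\colon[0,1]\to\mathbb R^n$, and $|\xi|$ denotes the arc length. We write $[x,y]$ for the segment between two points.

**Definition 1.1.** For a Borel speed field $G\ge0$, the *travel time* of a path $\xi$ is

$$l_G(\xi)=\int_0^1\frac{|\xi'(s)|}{G(\xi(s))}\,ds,$$

taken to be infinite if $\xi$ meets $\{G=0\}$. The *evolution* of a non-empty open set $\Omega_0$ at time $t>0$ consists of $\Omega_0$ and the end points of all paths that start in $\overline{\Omega_0}$ and satisfy $l_G(\xi)<t$.

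This is the Hopf-Lax description used in [3], in which nothing moves where the speed vanishes. (The precise treatment of zero speed does not matter; see Section 4.) If $m\le G\le M$ along a path of finite travel time, then

$$m\,l_G(\xi)\le|\xi|\le M\,l_G(\xi).\tag{1}$$

Given $F\ge0$ and a closed set $B$, let $F^p=0$ on $B$ and $F^p=F$ elsewhere. We denote the evolutions with speeds $F$ and $F^p$ by $\Omega_t$ and $\Omega_t^p$, and set $\pi(\Omega_t)=\Omega_t\setminus B$.

Assume that $\Omega_0\cap B=\emptyset$. A path of finite $F^p$-travel time avoids $B$ and has the same travel time for $F$. Hence $\Omega_0\subset\Omega_t^p\subset\pi(\Omega_t)$, and the Hausdorff distance reduces to

$$d_H(\Omega_t^p,\pi(\Omega_t))=\sup_{y\in\pi(\Omega_t)}\operatorname{dist}(y,\Omega_t^p).\tag{2}$$

### 1.2. The Normal of the Forbidden Region

The following geometric setting is used in Sections 2 and 3.

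**Assumption 1.2.** The set $B\subset\mathbb R^n$ is compact and is the closure of a $C^1$-domain. The initial shape $\Omega_0$ is non-empty, open and *feasible*, i. e., $\Omega_0\cap B=\emptyset$.

Theorem 4.4 of [3] does not spell out feasibility or the identity $B=\overline{B^\circ}$. Both are used in its proof, however, and Section 4 shows that it is false if either is omitted.

The smoothness assumption means that near each point of $\partial B$ we have $B=\{g\le0\}$ and $\partial B=\{g=0\}$ for a $C^1$-function $g$ with $\nabla g\neq0$. In terms of the charts $h$ in Definition 4.1 of [3], $g$ is the last component of $h^{-1}$. The outer unit normal $\nu=\nabla g/|\nabla g|$ is continuous on the compact set $\partial B$. Therefore its modulus of continuity

$$\omega(r)=\sup\{|\nu(a)-\nu(b)| : a,b\in\partial B,\ |a-b|\le r\}$$

tends to zero as $r\to0^+$. All we need beyond this is that a segment can enter $B$ only against the normal:

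**Lemma 1.3.** *Let $x\notin B$, suppose that $[x,z]$ meets $B$, and let $c$ be the first point of $B$ on the way from $x$ to $z$. Then $c\in\partial B$ and $\langle\nu(c),z-x\rangle\le0$.*

*Proof.* For small $s>0$, the point $c-s(z-x)$ is outside of $B$. Thus $c\in\partial B$ and $g(c-s(z-x))>0=g(c)$. Divide by $s$ and let $s\to0^+$. □

## 2. A Detour with Two Segments

If a short segment enters $B$ and leaves it again, it must be almost tangential to $\partial B$. A slight displacement of its midpoint is then enough to clear the obstacle:

**Lemma 2.1.** *Let $B$ be as in Assumption 1.2, let $x,y\notin B$ and assume $\omega(|x-y|)<\epsilon<1/2$. Then $x$ and $y$ are joined by a path $\eta$ that avoids $B$, lies in the closed ball with diameter $[x,y]$ and satisfies*

$$|\eta|\le(1+2\epsilon^2)\,|x-y|.$$

*Proof.* If $[x,y]$ avoids $B$, we take this segment. Otherwise, pick $a\in[x,y]\cap\partial B$ and set

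$$v=\frac{y-x}{2},\qquad z=\frac{x+y}{2}+2\epsilon|v|\,\nu(a).$$

Let $\eta$ consist of $[x,z]$ and $[z,y]$. Since $2\epsilon<1$, this path lies in the stated ball. Within the ball, any two normals differ by at most $\epsilon$.

Let $b$ be the first point of $B$ on the way from $y$ to $x$. Lemma 1.3 gives $\langle\nu(b),v\rangle\ge0$. Suppose that $[x,z]$ meets $B$, first at $c$. Comparing $\nu(c)$ with $\nu(b)$ and with $\nu(a)$, we find

$$\langle\nu(c),z-x\rangle=\langle\nu(c),v\rangle+2\epsilon|v|\,\langle\nu(c),\nu(a)\rangle\ge-\epsilon|v|+2\epsilon(1-\epsilon)|v|>0.$$

This contradicts Lemma 1.3, so $[x,z]$ avoids $B$. The definition of $z$ is symmetric in $x$ and $y$, so the same holds for $[y,z]$. Finally, by the parallelogram law,

$$|\eta|^2\le2|z-x|^2+2|z-y|^2=(1+4\epsilon^2)\,|x-y|^2\le(1+2\epsilon^2)^2\,|x-y|^2.\qquad\square$$

## 3. The Distance between the Two Projections

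We can now compare the evolutions. Near a given point, the free front travels at most as fast as the local maximum of $F$, while the constrained front follows the detour at least as fast as the local minimum.

**Theorem 3.1.** *Let Assumption 1.2 hold, and let $F\colon\mathbb R^n\to[0,\overline F]$ have Lipschitz constant $L$. For every $t>0$ with $\omega(\overline Ft)<1/2$,*

$$d_H(\Omega_t^p,\pi(\Omega_t))\le2\overline Ft\,\bigl(Lt+\omega(\overline Ft)^2\bigr).\tag{3}$$

*Proof.* Fix $\epsilon$ with $\omega(\overline Ft)<\epsilon<1/2$, and let $y\in\pi(\Omega_t)$. By (2), we have to estimate $\operatorname{dist}(y,\Omega_t^p)$. This distance is zero on $\overline{\Omega_0}$, so assume $y\notin\overline{\Omega_0}$. Let $K$ be the closed ball of radius $\overline Ft$ around $y$, and let $m$ and $M$ be the minimum and maximum of $F$ on $K$. Then $M-m\le2L\overline Ft$.

There is a non-constant path $\xi$ from $\overline{\Omega_0}$ to $y$ with $l_F(\xi)<t$. By (1), it has arc length at most $\overline Ft$ and thus stays in $K$. Applying (1) again gives $0<|\xi|\le M\,l_F(\xi)<Mt$. Hence there is $x\in\Omega_0$ with $|x-y|<Mt\le\overline Ft$.

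Neither $x$ nor $y$ is in $B$, and $K$ contains the ball with diameter $[x,y]$. Lemma 2.1 therefore provides a path $\eta$ from $x$ to $y$ in $K\setminus B$ with $|\eta|\le(1+2\epsilon^2)Mt$. Along this path, $F^p=F\ge m$. By (1), every point of $\eta$ at arc length less than $mt$ from $x$ belongs to $\Omega_t^p$. So does $x$ itself, which covers the case $m=0$. The distance from $y$ to $\Omega_t^p$ is at most the remaining arc length:

$$\operatorname{dist}(y,\Omega_t^p)\le\max(0,|\eta|-mt)\le(M-m)t+2\epsilon^2Mt\le2\overline Ft\,(Lt+\epsilon^2).$$

Take the supremum over $y$ and let $\epsilon$ decrease to $\omega(\overline Ft)$. □

This contains Theorem 4.4 of [3], as well as its conjectured extension to speeds that vanish somewhere on $B$:

**Corollary 3.2.** *Let Assumption 1.2 hold, let $F\ge0$ be Lipschitz continuous, and assume that $F$ or $\Omega_0$ is bounded. Then $d_H(\Omega_t^p,\pi(\Omega_t))=o(t)$ as $t\to0^+$. If $\nu$ is Hölder continuous with exponent $\alpha\in(0,1]$, the distance is $O(t^2+t^{1+2\alpha})$.*

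*Proof.* For bounded $F$, both claims follow from (3). If $\Omega_0$ is bounded, let $N=\{x:\operatorname{dist}(x,\Omega_0)\le1\}$ and $\overline F=1+\max_NF$, and replace $F$ by $\min(F,\overline F)$. This does not change the speed on $N$. Before and after the replacement, a path from $\overline{\Omega_0}$ needs time at least $1/\overline F$ to leave $N$. Thus both evolutions are unchanged for $t\le1/\overline F$, and we are back in the first case. □

## 4. Examples and Remarks

We conclude with a look at the order of the bound and at the role of our conventions. In the examples, $F=1$. It can be cut off far away if compact support is desired.

**The order of the bound.** Let $B$ be the closed unit disc in $\mathbb R^2=\mathbb C$, and let

$$\Omega_0=\{\rho e^{i\theta}:1<\rho<2,\ -1<\theta<0\}.$$

For $t<1/2$, the right-hand side of (3) is $2t^3$. Outside of $B$, the polar angle changes along a path by at most its arc length. Hence $\Omega_t^p$ lies in the sector $-1-t\le\theta\le t$.

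On the other hand, let $\theta_t=2\arcsin(t/2)$. The point $e^{i\theta_t}$ is a limit of points outside of $B$ whose distance to $1\in\overline{\Omega_0}$ is less than $t$. It is therefore in the closure of $\pi(\Omega_t)$, and

$$d_H(\Omega_t^p,\pi(\Omega_t))\ge\sin(\theta_t-t)=\frac{t^3}{24}+O(t^5).$$

So (3) has the correct order in this example.

**Feasibility.** Let $B=\overline{B^\circ}$, but suppose that the open set $\Omega_0$ meets $B$. Then it contains a point $q\in B^\circ$. This point belongs to $\Omega_t^p$ for all $t$, and its distance to $\pi(\Omega_t)$ is at least $\operatorname{dist}(q,\partial B)>0$. The Hausdorff distance does not even tend to zero.

**The condition $B=\overline{B^\circ}$.** Let $C\subset[0,1]$ be the Smith-Volterra-Cantor set. It is compact and nowhere dense, and it meets every interval $[0,\delta]$ in a set of positive measure. Take $B=C\cup[2,3]\subset\mathbb R$ and $\Omega_0=(-1,0)$. Then $B^\circ=(2,3)$ is a $C^1$-domain. For $t<1$, the set $\pi(\Omega_t)$ is dense in $(-1-t,t)$, whereas $\Omega_t^p\subset(-\infty,0]$. The Hausdorff distance is at least $t$.

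**Zero speed.** One may prefer to define $l_G$ by the integral alone, with $0/0=0$ and $s/0=\infty$ for $s>0$. The estimate of $\operatorname{dist}(y,\Omega_t^p)$ in Theorem 3.1 is unaffected, but $\Omega_t^p$ may now contain points of $B$.

Such a point either lies in $\overline{\Omega_0}$ or is the end point of a non-constant path with $l_{F^p}<t$. This path lies in $\Omega_t$ and spends zero arc length in $B$, so it has points outside of $B$ arbitrarily close to its end. In both cases, the point is in the closure of $\pi(\Omega_t)$. Thus (2) remains valid, and so do Theorem 3.1 and Corollary 3.2.
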